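\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\def\calX{\mathcal{X}}
\def\calP{\mathcal{P}}
\def\calM{\mathcal{M}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\tK{\tilde{K}}
\def\tH{\tilde{H}}
\def\dx{d_{\calX}}
\def\emd{d_{\mathsf{EM}}}
\def\cost{\mathrm{cost}}
\def\Mech{\textsf{EMDSketch}}
\newcommand{\nem}[1]{\|#1\|_{\mathsf{EM}}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Optimal Distribution Release under User-Level\\ Earth Mover's Privacy via Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Earth mover's differential privacy ($\emd$-DP) lets the privacy loss grow with the cost of transporting one version of a user's data onto another. Imola, Roy Chowdhury and Chaudhuri bounded the error of releasing the data distribution under $\emd$-DP on one family of metric spaces, and asked whether their bounds can be improved. We determine the optimal error on \emph{every} finite metric space, up to constants that do not depend on the space. Normalize the diameter to $1$, and let $n$ users hold $m$ items each. For privacy parameters $(\alpha,\delta)$, put $\lambda=\alpha n$ in the central model and $\lambda=\alpha\sqrt n$ in the local model. If $\lambda\ge1$, $m\ge100\alpha$ and $\delta\le1/(100mn)$, the optimal worst-case expected $\emd$ error is $\Theta(\min_N\{r_N+N/\lambda\})$, where $r_N$ is the least radius at which $N$ balls cover the space.

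This follows from three results. First, we construct a linear sketch for $\emd$ that loses no logarithmic or dimensional factor. Adding Laplace noise to it gives a pure, non-interactive mechanism. Second, under the same conditions, we prove a lower bound near every distribution, given by its facility location cost with opening cost $1/\lambda$. Third, we show that the two bounds match for every closed convex class of distributions, once the class is enlarged by a constant multiple of the target error.
\end{abstract}

\section{Introduction}

Differential privacy (DP) gives the same protection to every change in a person's data. Metric DP~\cite{CABP} instead scales the protection to the size of the change, which suits data such as locations and word embeddings. When each user contributes many items, the size of a change depends both on how many items move and on how far they go. Imola, Roy Chowdhury and Chaudhuri~\cite{IRC} measure it by the earth mover's distance ($\emd$), and they develop the resulting notion, $\emd$-DP, for general metric spaces.

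The case for such a definition rests on the accuracy it allows. The basic test is to release the distribution of the pooled data with small $\emd$ error, since one such release answers all Lipschitz linear queries. In~\cite{IRC} this task is analyzed on a space of equidistant clusters. The error there grows as $k^{3/2}$ in the domain size $k$, and no lower bound is given. The authors ask whether this dependence can be made linear, and whether $\emd$-DP with parameter $\alpha$ can improve on user-level DP with parameter $\varepsilon$ when $\alpha\le\varepsilon^2k$. Behind both questions is a more general one:
\begin{quote}
\emph{How does the geometry of the data domain determine the error of $\emd$-DP?}
\end{quote}

We show that the answer is a facility location cost. A mechanism may open sites in the domain at a fixed price per site, and it also pays the average distance from an item to its nearest site. The privacy parameter and the trust model affect only the price.

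The main difficulty is the local model. There the reports are averaged, so we want a \emph{linear} encoding of a dataset that is Lipschitz in $\emd$ and can be decoded stably. Rounding items to sites is not Lipschitz, and the usual smooth roundings lose a factor that depends on the dimension or on the number of sites~\cite{LN}. Embedding $\emd$ into $\ell_1$ also incurs unbounded distortion, even over planar grids~\cite{NS}. Our encoding avoids both losses on every metric space.

\subsection{Details of Our Contributions}

Let $(\calX,\dx)$ have $k$ points and diameter $1$. Each of $n$ users holds $m$ items, and $\tK_G$ is the empirical distribution of all $mn$ items. Throughout,
\[
\lambda=\alpha n\ \text{ in the \textbf{central model}},\qquad \lambda=\alpha\sqrt n\ \text{ in the \textbf{local model}}.
\]
For a distribution $P$ and a nonempty set of sites $S\subseteq\calX$, define
\[
\cost_\lambda(P,S)=\E_{x\sim P}\,\dx(x,S)+\frac{|S|}{\lambda},\qquad \Phi_\lambda(P)=\min_S\cost_\lambda(P,S).
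\]
Unless we say otherwise, hidden constants are universal. Those in the upper bounds are very large, and we have not optimized them.

\subsubsection{Mechanism Design}

\begin{thm}[Informal version of Theorem~\ref{thm:upper}]
For every public set $S$, there is a polynomial-time, non-interactive $(\alpha,0)$-$\emd$-DP mechanism, in either model, with expected error $O(\cost_\lambda(\tK_G,S))$ on every input.
\end{thm}

The mechanism adds Laplace noise to fewer than $2|S|$ linear queries. Constructing these queries (Theorem~\ref{thm:sketch}) is our main technical contribution.

\subsubsection{A Matching Lower Bound}

Our lower bounds hold in the regime
\begin{equation}\label{eq:regime}
\lambda\ge1,\qquad m\ge100\alpha,\qquad 0\le\delta\le\frac1{100mn}.
\end{equation}

\begin{thm}[Informal version of Theorem~\ref{thm:lower}]
Assume~\eqref{eq:regime}. For every distribution $P$, every $(\alpha,\delta)$-$\emd$-DP protocol has expected error $\Omega(\Phi_\lambda(P))$ on some input within distance $3\Phi_\lambda(P)$ of $P$. Local protocols may be sequentially interactive, or fully interactive if $\delta=0$.
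\end{thm}

\subsubsection{Optimal Error on Every Metric Space}

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Assume~\eqref{eq:regime}. Let $\calP$ be a closed convex class of distributions, and let $\Phi^*=\max_{P\in\calP}\Phi_\lambda(P)$. The optimal error over inputs within $3\Phi^*$ of $\calP$ is $\Theta(\Phi^*)$. Over all inputs it is $\Theta(\min_N\{r_N+N/\lambda\})$, where $r_N$ is the covering radius of $\calX$ with $N$ centers.
\end{thm}

In this regime, then, neither $\delta>0$ nor sequential interaction helps by more than a constant factor. Moreover, $n$ local users are worth $\sqrt n$ central users on every domain. Table~\ref{tab:summary} gives two examples. The clustered example answers the frequency estimation questions of~\cite{IRC}. The second example shows a limitation: on fine grids of fixed dimension $d\ge2$, central $\emd$-DP needs $\alpha=\Omega_d(\varepsilon(\varepsilon n)^{1/d})$ just to match the accuracy of user-level $\varepsilon$-DP.

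\begin{table}[t]
\centering\small
\begin{tabular}{lcc}\toprule
Domain & Upper bound in~\cite{IRC} ($\delta>0$) & Optimal error, attained with $\delta=0$\\\midrule
Any metric space & -- & $\Theta\big(\min_N\{r_N+N/\lambda\}\big)$\\[3pt]
$s$ clusters of diameter $r$ & $O\Big(\sqrt{\frac{k^3}{mn}}+\frac{k^{3/2}}{\lambda}\sqrt{\alpha+\ln\frac m\delta}\Big)$ & $\Theta\big(\min\{1,\ r+\frac s\lambda,\ \frac k\lambda\}\big)$\\[5pt]
Fine net of a $d$-dimensional ball & -- & $\Theta\big(\lambda^{-1/(d+1)}\big)$\\\bottomrule
\end{tabular}
\caption{Worst-case expected $\emd$ error in both models, under~\eqref{eq:regime}.}\label{tab:summary}
\end{table}

\section{Background}

\subsection{Earth Mover's Distance}

\textbf{Notations.} We write $\Delta^\calX$ for the distributions on $\calX$, $e_x$ for the point mass at $x$, and $u_+=\max\{u,0\}$. A dataset $K$ is a multiset of items, and $\tK\in\Delta^\calX$ is its normalized histogram. User $u$ holds $K_u$, and $\tK_G=\frac1n\sum_u\tK_u$. A vector-valued map $T$ on points acts linearly on measures, by $T\sigma=\sum_x\sigma(x)T(x)$.

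The distance $\emd(P,Q)$ is the least value of $\E\,\dx(x,y)$ over couplings $(x,y)$ of $P$ and $Q$. For $\sigma\in\R^\calX$ of total mass zero, let
\[
\nem{\sigma}=\max\{\langle f,\sigma\rangle: f:\calX\to\R\text{ is $1$-Lipschitz}\}.
\]
Kantorovich--Rubinstein duality states that $\emd(P,Q)=\nem{P-Q}$. Since the diameter is $1$, we also have $\emd(P,Q)\le\frac12\|P-Q\|_1$.

\subsection{Differential Privacy}

\begin{defn}[Bounded $\emd$-DP~\cite{IRC}]
A local mechanism $\calM$ is $(\alpha,\delta)$-$\emd$-DP if, for all datasets $K,K'$ of size $m$ and all events $O$,
\[
\Pr[\calM(K)\in O]\le e^{\alpha\emd(\tK,\tK')}\Pr[\calM(K')\in O]+\delta.
\]
A central mechanism receives $(K_1,\dots,K_n)$. It must satisfy this inequality in each $K_u$ when the other datasets are fixed.
\end{defn}

In a \emph{sequentially interactive} local protocol, each user sends one message. Her mechanism may depend on public coins and on earlier messages, and it must be private for every value of these. When $\delta=0$ we also allow \emph{fully interactive} protocols. Here users exchange finitely many discrete messages, and the whole transcript must satisfy the central definition. Every protocol outputs some $\tH\in\Delta^\calX$, and its \emph{error} on an input is $\E\,\emd(\tH,\tK_G)$.

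\section{A Linear Sketch for $\emd$}\label{sec:sketch}

Suppose we release a linear query $T$ with independent noise in each coordinate, and then decode linearly. Privacy depends on the Lipschitz constant of $T$ as a map into $\ell_1$. The effect of the noise is bounded by the \emph{sum} of the norms of the decoding vectors. The next theorem controls both quantities. Its full proof is in Appendix~\ref{app:sketch}.

\begin{thm}\label{thm:sketch}
There is a universal constant $C_1$ with the following property. For every finite metric space $\calX$ and nonempty $S\subseteq\calX$, one can compute in polynomial time a point $o\in\calX$, a map $T:\calX\to\R^q$ with $q\le2(|S|-1)$, and vectors $a_1,\dots,a_q\in\R^\calX$ of total mass zero, such that:
\begin{enumerate}
\item[(a)] $\|T(x)-T(y)\|_1\le\dx(x,y)$ for all $x,y\in\calX$;
\item[(b)] $\sum_i\nem{a_i}\le C_1(|S|-1)$;
\item[(c)] $\nem{e_o+\sum_iT_i(x)a_i-e_x}\le C_1\dx(x,S)$ for all $x\in\calX$.
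\end{enumerate}
\end{thm}

\head{Remarks.} When $S=\calX$, every $\sigma$ of mass zero satisfies
\[
\|T\sigma\|_1\le\nem{\sigma}\le\sum_i\nem{a_i}\,|(T\sigma)_i|.
\]
By~\cite{NS}, the largest weight $\nem{a_i}$ cannot be bounded by a constant. The theorem says that the weights nevertheless sum to $O(k)$. In particular, for any $\eta\in(0,1)$, at most $\eta k$ of them exceed $C_1/\eta$. So the earth mover's norm embeds into $\ell_1$ with distortion $C_1/\eta$ on a subspace of codimension at most $\eta k$.

\head{Proof Sketch.} We merge the sites over geometrically increasing scales. Each site has a weight, initially $1$, and we divide its mass by its weight before measuring it. A heavy site therefore uses little of the privacy budget but is noisy. One merging step moves mass a distance $O(R)$ in the current unit. It halves the total weight involved and reduces the weighted sensitivity by a factor $\Omega(R^2)$. For a large constant $R$, this gain exceeds the cost of passing to the next scale, so both sensitivity and noise are summable over scales.

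A dimensional loss would normally arise where many merged groups overlap. We form the groups greedily, so that the $i$th lightest group near a point has at least $i$ times the local weight. We split mass among groups by a rule whose $i$th largest output has Lipschitz constant $O(1/i)$. The total effect of the overlap is then $O(\sum_i i^{-2})=O(1)$.\qed

\section{Mechanisms for Distribution Release}\label{sec:mech}

\Mech{} (Algorithm~\ref{alg:main}) releases $T\tK_G$ with Laplace noise and decodes the result. Proofs for this section are in Appendix~\ref{app:mech}.

\begin{algorithm}[h]
\caption{\Mech{}, distribution release under pure $\emd$-DP.}\label{alg:main}
\KwData{Datasets $K_1,\dots,K_n$; public sites $S$; privacy parameter $\alpha$}
\KwResult{An estimate of $\tK_G$}
Compute $o,T,a_1,\dots,a_q$ from Theorem~\ref{thm:sketch}\;
\emph{Central model:} set $y=T\tK_G+\mathrm{Lap}(\frac1{\alpha n})^{\otimes q}$\;
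\emph{Local model:} user $u$ sends $T\tK_u+\mathrm{Lap}(\frac1\alpha)^{\otimes q}$, and $y$ is the average of the messages\;
$\hat H=e_o+\sum_iy_ia_i$\;
\KwRet{$\tH\in\Delta^\calX$ minimizing $\nem{\tH-\hat H}$}
\end{algorithm}

\begin{thm}\label{thm:upper}
For all $\alpha,m,n$, and in either model, \Mech{} is $(\alpha,0)$-$\emd$-DP. On every input its error is at most $3C_1\cost_\lambda(\tK_G,S)$.
\end{thm}

\head{Remarks.} The proof does not use the sizes of the datasets. It applies equally when the sizes are unequal and private, with $\frac1n\sum_u\tK_u$ as the target. The output answers every $\ell$-Lipschitz linear query, with values in any normed space, to within $\ell\cdot\emd(\tH,\tK_G)$.

\smallskip
A trusted curator can also choose the sites from the data. This raises the price of a site by a logarithmic factor. We make no claim about the running time of this variant.

\begin{coro}\label{coro:adaptive}
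There is a central $(\alpha,0)$-$\emd$-DP mechanism whose error on every input is at most $3C_1\Phi_{\lambda'}(\tK_G)$, where $\lambda'=\alpha n/(8\ln(2k))$.
\end{coro}

\section{A Lower Bound Near Every Distribution}\label{sec:lower}

We now show that the facility location cost cannot be avoided. The full proof is in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Assume~\eqref{eq:regime}, and let $P\in\Delta^\calX$. Consider an $(\alpha,\delta)$-$\emd$-DP protocol that is central, or local and sequentially interactive, or local and fully interactive with $\delta=0$. There is an input with $\emd(\tK_G,P)\le3\Phi_\lambda(P)$ on which its error is at least $\Phi_\lambda(P)/320$.
\end{thm}

\head{Remarks.} The error is measured against the empirical distribution, so it is due entirely to privacy. Some restriction on $\alpha/m$ is necessary. On two points, item-wise randomized response has error at most $e^{-\alpha/m}$, which is eventually far below $1/\lambda$. The asymptotic guarantees of~\cite{IRC} are likewise stated for $\alpha<m$.

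\head{Proof Sketch.} From $P$ we extract $\Omega(\lambda\Phi_\lambda(P))$ \emph{switches}. A switch is a piece of mass that can be placed at either of two points, and flipping it has transport cost $1/\lambda$. No private protocol detects a flip reliably, and the switches are separated enough for the errors to add up. Stratified sampling turns these distributions into datasets with $m$ items per user, at a cost smaller than the bound being proved.\qed

\section{Applications}\label{sec:apps}

Proofs for this section are in Appendix~\ref{app:apps}.

\subsection{General Metric Spaces}

Public knowledge about the support, the moments or the tails of the data confines $\tK_G$ to a convex set $\calP$. Put $\Phi^*=\max_{P\in\calP}\Phi_\lambda(P)$. Let $\mathrm{Err}(\calP)$ be the infimum, over the protocols of Theorem~\ref{thm:lower} in the given model, of the largest error on inputs with $\emd(\tK_G,\calP)\le3\Phi^*$. Also let
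\[
r_N=\min_{1\le|S|\le N}\max_{x\in\calX}\dx(x,S),\qquad \Psi_\lambda=\min_{N\ge1}\Big\{r_N+\frac N\lambda\Big\}.
\]

\begin{thm}\label{thm:main}
Assume~\eqref{eq:regime}. For every nonempty closed convex $\calP\subseteq\Delta^\calX$, in either model,
\[
\Phi^*/320\le\mathrm{Err}(\calP)\le12C_1\Phi^*.
\]
The upper bound is attained by \Mech{} with a public random set $S$. For $\calP=\Delta^\calX$ we have $\Psi_\lambda/8\le\Phi^*\le\Psi_\lambda$. Hence the optimal worst-case error is $\Theta(\Psi_\lambda)$, and it is attained in polynomial time.
\end{thm}

\head{Remarks.} Some enlargement of $\calP$ is needed in general, since a class with one member can be released without looking at the data. For $\calP=\Delta^\calX$ the enlargement has no effect.

\subsection{Clustered and Finite-Dimensional Data}

\begin{coro}\label{coro:examples}
Assume~\eqref{eq:regime}. In either model, the optimal worst-case error is as follows.
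\begin{enumerate}
\item[(a)] Suppose $\calX$ has $s\ge2$ clusters, with distance $r<1$ inside a cluster and $1$ between clusters. Then the error is $\Theta(\min\{1,\ r+s/\lambda,\ k/\lambda\})$.
\item[(b)] Let $B$ be a ball of diameter $1$ in a $d$-dimensional normed space. Suppose $\calX\subset B$ has diameter $1$ and comes within $\frac14\lambda^{-1/(d+1)}$ of every point of $B$. Then the error is $\Theta(\lambda^{-1/(d+1)})$, with constants independent of $d$ and of the norm.
\end{enumerate}
\end{coro}

\head{Remarks.} Part (a) is the setting of~\cite{IRC}. The user-level baselines there have error $O(k/(\varepsilon n))$ in the central model and, up to a logarithm, privacy cost $O(k/(\varepsilon\sqrt n))$ in the local model. Our bound $O(k/\lambda)$ matches these at $\alpha=\varepsilon$ and improves on them by a factor of order $\alpha/\varepsilon$ for all larger $\alpha$. Taking $S=\calX$ shows that this bound holds for every metric.

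Part (b) includes location data, where $d=2$ and the rates are $(\alpha n)^{-1/3}$ and $(\alpha^2n)^{-1/6}$. For comparison, take the cube with the $\ell_\infty$ metric and fixed $d\ge2$. Running the mechanism of~\cite{HVZ} on all $mn$ items with parameter $\varepsilon/m$ gives user-level $\varepsilon$-DP and error $O_d((\varepsilon n)^{-1/d})$. To match this under~\eqref{eq:regime}, central $\emd$-DP needs $\alpha=\Omega_d(\varepsilon(\varepsilon n)^{1/d})$. Its stronger protection of very short moves costs one dimension in the exponent.

\head{Open Questions.} We do not determine the error when $\alpha$ is much larger than $m$, or for the discrete variant of $\emd$-DP in~\cite{IRC}. It would also be useful to have a local analogue of Corollary~\ref{coro:adaptive}, and a version of Theorem~\ref{thm:sketch} with a practical constant. Our proof gives $C_1=2^{70}$.

\section{Related Work}

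\textbf{Metric DP.} We build on the definitions and the Lipschitz sensitivity bound of~\cite{IRC}. At the item level, Alvim et al.~\cite{ACPP} use $\emd$ to measure utility, and Xiang et al.~\cite{XDHZ} design linear mechanisms for counting queries. The closest general theory is due to Boedihardjo, Strohmer and Vershynin~\cite{BSV2}. They relate the accuracy of a single pure metric-private release to packing numbers of the input space. Their examples include measures on the cube with the Wasserstein metric, so we claim no novelty for the pure central rate on a cube of fixed dimension. In the central model one can also use exponential or $K$-norm mechanisms~\cite{HT}. These control the error of one release, but do not directly give the $1/\sqrt n$ decay of an average of local reports.

\head{Wasserstein Error under Standard DP.} Worst-case rates appear in~\cite{BSV1,HVZ}, and instance-optimal guarantees with logarithmic losses in~\cite{FMST}. Recent work treats adaptation to intrinsic dimension~\cite{He,ZAYA} and sharp rates in the local model~\cite{LCH}. In these works the privacy requirement does not tighten as an item's displacement shrinks. Items may therefore be rounded to cells, which $\emd$-DP does not permit at a bounded cost.

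\head{Linear Mechanisms and Embeddings.} \Mech{} is an approximate factorization mechanism in the sense of~\cite{ENU}; our contribution is the factorization. Random trees embed $\emd$ into $\ell_1$ with distortion $O(\log k)$~\cite{Cha,FRT}, and planar grids require $\Omega(\sqrt{\log k})$~\cite{NS}. We treat a point at the scale of its distance to $S$, as in the Whitney-type extensions of Lee and Naor~\cite{LN}. The map in Lemma~\ref{lem:soft} is the marginal of the random-threshold rounding of~\cite{CKR}. Dimension-free Lipschitz bounds for such piecewise linear soft-max maps are due to Epasto et al.~\cite{EMMZ}. Our edge lengths are inspired by extremal length~\cite{Duf}.

\head{Lower Bounds.} We use Assouad's method, which is standard in local privacy~\cite{DJW}, together with a metric form of amplification by sampling. Balancing the radius of a ball against its mass is an idea from the facility location algorithm of Mettu and Plaxton~\cite{MP}.

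\section{Conclusion}

In the regime~\eqref{eq:regime}, the optimal error of distribution release under $\emd$-DP is a facility location cost, up to universal constants and on every finite metric space. One linear sketch with Laplace noise attains it in both the central and the local model. The accuracy available for a given domain and privacy parameter can thus be read from the covering radii of the domain.

\appendix

\section{Omitted Proofs from Section~\ref{sec:sketch}}\label{app:sketch}

Fix $R=2^{15}$ and $\Gamma=2^{22}$, and let $\zeta=\sum_{i\ge1}i^{-2}<2$. For weights $w\ge1$ on a set $V$, write $\|\sigma\|_w=\sum_{v\in V}|\sigma(v)|/w(v)$. Note that $\|\sigma\|_w\le\|\sigma\|_1$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:soft}
For $\psi\in[0,\infty)^a$, let $\phi_i(\psi)=\int_0^{\psi_i}|\{l:\psi_l>t\}|^{-1}\,dt$. Then $\sum_i\phi_i(\psi)=\max_i\psi_i$, and
\[
\|\phi(\psi)-\phi(\psi')\|_2\le2\sqrt\zeta\,\|\psi-\psi'\|_\infty.
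\]
\end{lemma}

\begin{proof}
The identity follows by exchanging the sum and the integral. On the cone $\psi_1\ge\dots\ge\psi_a$, with $\psi_{a+1}=0$,
\[
\phi_i(\psi)=\sum_{l=i}^a\frac{\psi_l-\psi_{l+1}}l=\frac{\psi_i}i-\sum_{l=i+1}^a\frac{\psi_l}{l(l-1)}.
\]
The absolute values of the coefficients sum to at most $2/i$. This proves the bound on this cone, and by symmetry on the cone of every ordering. Any segment splits into finitely many pieces, each contained in one such cone.
\end{proof}

The next lemma is the merging step. We call the points of $V$ sites.

\begin{lemma}\label{lem:step}
Let $(U,\rho)$ be a finite metric space. Let $V\subseteq U$ satisfy $\rho(x,V)\le1$ for all $x\in U$, and let $w:V\to[1,\infty)$. There are $V'\subseteq U$, $w':V'\to[1,\infty)$ and $Q:U\to\Delta^{V'}$ such that:
\begin{enumerate}
\item[(i)] $Q(x)$ is supported within distance $\Gamma/8$ of $x$;
\item[(ii)] $\|Q(x)-Q(y)\|_{w'}\le8\rho(x,y)$ for all $x,y\in U$;
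\item[(iii)] $\|Q\sigma\|_{w'}\le\frac1{2\Gamma}\|\sigma\|_w$ whenever $\sigma\in\R^V$ has mass zero and support of diameter at most $1$;
\item[(iv)] $w(V)-w'(V')\ge\frac12\,w(\{v\in V:Q(v)\ne e_v\})$;
\item[(v)] $|V'|=1$ if $U$ has diameter at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $w=0$ outside $V$. Join distinct points of $U$ by an edge when their distance is at most $1$. Every connected component contains a site, and we treat the components separately. If a component has exactly one site $v$, put $v$ in $V'$ with its old weight and let $Q\equiv e_v$ on that component.

Now let $Y$ be a component with at least two sites. Write $B(x,t)=\{y\in Y:\rho(x,y)\le t\}$, and define
\[
h(x)=w(B(x,R)),\qquad g(x)=w(B(x,2R)).
\]
Every site $v$ of $Y$ has another site of $Y$ within distance $3$. To see this, map each point to a nearest site and take an edge that leaves the preimage of $v$. Hence $g\ge h\ge2$ on $Y$.

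\emph{Step 1: centers.} Scan $Y$ in non-increasing order of $g$. When an unassigned point $z$ is reached, declare it a center and assign to it all unassigned points of $B(z,4R)$. A point $v$ assigned to $z$ has $g(v)\le g(z)$. Centers are more than $4R$ apart, so the balls $B(z,2R)$ are disjoint, and $\sum_zg(z)\le w(Y)$.

\emph{Step 2: groups.} While ungrouped centers remain, choose $x\in Y$ to maximize the sum of $g$ over the ungrouped centers in $B(x,5R)$. These centers form a group $G$. Let $W_G$ be that sum, and let $Y_G$ be the set of points assigned to centers in $G$. Put one center of $G$ in $V'$, with weight $W_G/2\ge1$. The new weights in $Y$ sum to at most $w(Y)/2$, which proves (iv). If $U$ has diameter at most $1$, it has a single site or a single center, which proves (v).

\emph{Step 3: edge lengths.} For an edge $e=xy$, let $\omega(e)=\min\{w(x),w(y)\}$ and
\[
\ell(e)=\rho(x,y)\min\Big\{1,\ \frac{16\min\{h(x),h(y)\}}{R^2\,\omega(e)}\Big\},
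\]
where the minimum is $1$ if $\omega(e)=0$. We claim that every path from a point $x$ to a point outside $B(x,R/2)$ has $\ell$-length at least $1$.

We may assume the path is simple. Its longest initial segment inside $B(x,R/2)$ has $\rho$-length at least $R/2-1$. Put $W=w(B(x,R/2))\ge1$. Every point of the segment has $h\ge W$. Charging each edge to its first endpoint gives $\sum_e\omega(e)\le W$ on the segment. If the edges of the segment with $\ell(e)=\rho(e)$ have total length at least $1$, we are done. Otherwise its other edges, which have $\omega(e)>0$, have total $\rho$-length at least $R/2-2\ge R/4$. Summing over those edges and using Cauchy--Schwarz and $\rho(e)\le1$,
\[
\sum_e\ell(e)\ge\frac{16W}{R^2}\sum_e\frac{\rho(e)}{\omega(e)}\ge\frac{16W}{R^2}\cdot\frac{(\sum_e\rho(e))^2}{\sum_e\rho(e)\omega(e)}\ge1.
\]

\emph{Step 4: the map $Q$.} Let $\psi_G(x)=(1-\mathrm{dist}_\ell(x,Y_G))_+$, where $\mathrm{dist}_\ell$ is the shortest-path distance. The sets $Y_G$ cover $Y$, so $\max_G\psi_G(x)=1$. Let $Q(x)$ put mass $\phi_G(\psi(x))$ on the representative of $G$. By Lemma~\ref{lem:soft}, this is a distribution.

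If the mass on $G$ is positive, then $\psi_G(x)>0$, and Step 3 gives $\rho(x,Y_G)\le R/2$. So $x$ is within $5R$ of a center in $G$, and within $15R\le\Gamma/8$ of its representative. This proves (i).

\emph{Step 5: sensitivity.} Fix an edge $xy$ of $Y$. List the groups with $\psi_G(x)+\psi_G(y)>0$ as $G_1,G_2,\dots$, in \emph{reverse} order of creation. Each $Y_{G_i}$ contains a point $v_i$ with $\rho(x,v_i)\le R/2+1\le R$. Let $z_i\in G_i$ be the center of $v_i$. Then
\[
z_i\in B(x,5R),\qquad g(z_i)\ge g(v_i)\ge h(x).
\]
When $G_i$ was created, $z_1,\dots,z_i$ were all ungrouped. The greedy rule therefore gives $W_{G_i}\ge i\,h(x)$. Also $\|\psi(x)-\psi(y)\|_\infty\le\ell(xy)$. By Cauchy--Schwarz and Lemma~\ref{lem:soft},
\begin{equation}\label{eq:edge}
\|Q(x)-Q(y)\|_{w'}\le2\sqrt\zeta\,\ell(xy)\Big(\sum_i\frac4{i^2h(x)^2}\Big)^{1/2}\le\frac{8\,\ell(xy)}{h(x)}.
\end{equation}
On an edge of a single-site component, the left side is zero. So (ii) holds on all edges. For $\rho(x,y)>1$ it holds because $\|Q(x)-Q(y)\|_{w'}\le2$.

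For adjacent sites $u,v$, inequality~\eqref{eq:edge} and the definition of $\ell$ give
\[
\|Q(u)-Q(v)\|_{w'}\le\frac{128}{R^2\min\{w(u),w(v)\}}\le\frac1{2\Gamma}\Big(\frac1{w(u)}+\frac1{w(v)}\Big).
\]
Let $\sigma$ be as in (iii). Coupling its positive and negative parts gives $\sigma=\sum c_{uv}(e_u-e_v)$, a sum over adjacent sites with $c_{uv}\ge0$ and $\sum c_{uv}(1/w(u)+1/w(v))=\|\sigma\|_w$. The triangle inequality now proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sketch}}

The statement is invariant under scaling, so we take the diameter to be $1$.

\head{The hierarchy.} Let $L_0$ be half the smallest nonzero distance, and let $L_j=\Gamma^jL_0$. Let $J$ be the least index with $L_{J-1}\ge4$. Start from $V_0=S$ and $w_0\equiv1$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem:step} to
\[
U_j=\{x:\dx(x,V_j)\le L_j\},\qquad\rho=\dx/L_j,
\]
and call the results $V_{j+1}$, $w_{j+1}$ and $Q_j$. By (i), $Q_j$ moves mass a distance at most $L_{j+1}/8$. By induction, every point of $S$ is within $L_j/8$ of $V_j$. Writing $r(x)=\dx(x,S)$, we conclude that $x\in U_j$ whenever $r(x)\le L_j/2$. Also $U_0=S$, and $Q_0(x)=e_x$ there.

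A point enters the hierarchy at a scale comparable to $r(x)$. Put $\chi_{-1}=0$ and
\[
\chi_j(x)=\min\{1,(2-4r(x)/L_j)_+\}\qquad(j\ge0).
\]
This function is $(4/L_j)$-Lipschitz and is non-decreasing in $j$. It equals $1$ if $r(x)\le L_j/4$, and $0$ if $r(x)\ge L_j/2$. Define measures $P_j(x)$ on $V_j$ by $P_0(x)=0$ and
\begin{equation}\label{eq:rec}
P_{j+1}(x)=Q_jP_j(x)+\big(\chi_j(x)-\chi_{j-1}(x)\big)Q_j(x).
\end{equation}
Here and below we omit terms with coefficient zero, so $Q_j$ is only evaluated on $U_j$. By induction, $P_j(x)$ is nonnegative, has mass $\chi_{j-1}(x)$, and is supported within $L_j/4$ of $x$. By (v), $V_J$ is a single point $o$. As $\chi_{J-1}\equiv1$, we get $P_J(x)=e_o$.

\head{The sketch.} Let $M_j=\{v\in V_j:Q_j(v)\ne e_v\}$. There is one coordinate for each $j<J$ and $v\in M_j$:
\[
T_{j,v}(x)=\frac{L_j\,P_j(x)(v)}{64\Gamma^2\,w_j(v)},\qquad a_{j,v}=\frac{64\Gamma^2\,w_j(v)}{L_j}\big(e_v-Q_j(v)\big).
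\]
There are $O(\log(1/L_0))$ levels, and each uses only greedy selection and shortest paths. So the construction takes time polynomial in the input length.

\head{Proof of (b).} Summing (iv) over the levels gives $\sum_jw_j(M_j)\le2(|S|-1)$. Since all weights are at least $1$, this also bounds $q$. By (i), $\nem{a_{j,v}}\le8\Gamma^3w_j(v)$. Thus (b) holds with $C_1=16\Gamma^3$.

\head{Proof of (c).} Telescoping~\eqref{eq:rec} gives
\[
e_o+\sum_{j,v}T_{j,v}(x)a_{j,v}=e_o+\sum_{j<J}\big(P_j(x)-Q_jP_j(x)\big)=\sum_{j<J}\big(\chi_j(x)-\chi_{j-1}(x)\big)Q_j(x).
\]
The right side is a convex combination. If its term $j=0$ is present, then $x\in S$ and $Q_0(x)=e_x$. If a term $j\ge1$ is present, then $\chi_{j-1}(x)<1$, so $r(x)>L_{j-1}/4$. In that case $Q_j(x)$ is supported within $L_{j+1}/8\le\Gamma^2r(x)/2$ of $x$. This proves (c).

\head{Proof of (a).} Fix $x\ne y$. Let $\tau=\dx(x,y)$ and $\bar r=\max\{r(x),r(y)\}$. Put
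\[
\sigma_j=P_j(x)-P_j(y),\qquad A_j=L_j\|\sigma_j\|_{w_j}.
\]
It suffices to show that $\sum_jA_j\le64\Gamma^2\tau$.

Let $i$ be the least index with $L_i\ge4\max\{\bar r,\tau\}$. Then $1\le i\le J-1$ and $\chi_i(x)=\chi_i(y)=1$. For $i+1\le j<J$, the measure $\sigma_j$ has mass zero, its support has diameter at most $L_j/2+\tau\le L_j$, and $\sigma_{j+1}=Q_j\sigma_j$. So (iii) gives $A_{j+1}\le A_j/2$. It remains to prove that
\[
\sum_{j\le i+1}A_j\le32\Gamma^2\tau.
\]

\emph{Case 1: $\tau\ge\bar r/2$.} Then $L_{i-1}<8\tau$. Since $A_j\le2L_j$, the sum is at most $4L_{i+1}\le32\Gamma^2\tau$.

\emph{Case 2: $\tau<\bar r/2$.} Then $r(x),r(y)>\bar r/2>L_{i-1}/8$. So $\chi_j$ vanishes at both points for $j\le i-2$, and $A_j=0$ for $j<i$. With $\chi=\chi_{i-1}$, for $z\in\{x,y\}$ we have
\[
P_i(z)=\chi(z)Q_{i-1}(z),\qquad P_{i+1}(z)=Q_iP_i(z)+(1-\chi(z))Q_i(z).
\]
Assume by symmetry that $\chi(x)\ge\chi(y)$, and write
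\[
\sigma_i=(\chi(x)-\chi(y))\,Q_{i-1}(x)+\chi(y)\big(Q_{i-1}(x)-Q_{i-1}(y)\big).
\]
The first term, and its image under $Q_i$, have $\ell_1$ norm at most $4\tau/L_{i-1}$. By (ii), the second term has $\|\cdot\|_{w_i}$ norm at most $8\tau/L_{i-1}$. It has mass zero and support of diameter at most $L_i/4+\tau\le L_i$, so (iii) applies to it. Hence both $\|\sigma_i\|_{w_i}$ and $\|Q_i\sigma_i\|_{w_{i+1}}$ are at most $12\tau/L_{i-1}$. The same splitting gives
\[
\|(1-\chi(x))Q_i(x)-(1-\chi(y))Q_i(y)\|_{w_{i+1}}\le\frac{4\tau}{L_{i-1}}+\frac{8\tau}{L_i}\le\frac{12\tau}{L_{i-1}}.
\]
Therefore $A_i+A_{i+1}\le12\Gamma\tau+24\Gamma^2\tau\le32\Gamma^2\tau$.\qed

\section{Omitted Proofs from Section~\ref{sec:mech}}\label{app:mech}

\subsection{Proof of Theorem~\ref{thm:upper}}

Averaging Theorem~\ref{thm:sketch}(a) over an optimal coupling gives $\|T\tK-T\tK'\|_1\le\emd(\tK,\tK')$, as in~\cite{IRC}. A change to one user moves $T\tK_G$ by $1/n$ times as much. In both models, the ratio of the Laplace densities is therefore at most $e^{\alpha\emd(\tK,\tK')}$. The remaining steps are post-processing.

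In both models, $y=T\tK_G+\xi$ with $\E\xi_i^2=2/\lambda^2$. By linearity and parts (b) and (c),
\[
\E\nem{\hat H-\tK_G}\le C_1\E_{x\sim\tK_G}\dx(x,S)+\sum_i\E|\xi_i|\,\nem{a_i}\le\sqrt2\,C_1\cost_\lambda(\tK_G,S).
\]
The final projection is a linear program. Since $\tK_G$ is feasible for it, the projection at most doubles the error.\qed

\subsection{Proof of Corollary~\ref{coro:adaptive}}

Draw a nonempty set $S$ with probability proportional to $\exp(-\frac\lambda4\cost_{\lambda'}(\tK_G,S))$. Then run \Mech{} with parameter $\alpha/2$. Changing $K_u$ to $K_u'$ changes each cost by at most $\emd(\tK_u,\tK_u')/n$. So the draw is $(\alpha/2,0)$-$\emd$-DP, and the two steps together are $(\alpha,0)$-$\emd$-DP.

Let $\mathrm{Ent}(S)$ be the entropy of the draw and $Z$ its normalizing constant. Then
\[
\tfrac\lambda4\,\E\,\cost_{\lambda'}(\tK_G,S)-\mathrm{Ent}(S)=-\ln Z\le\tfrac\lambda4\,\Phi_{\lambda'}(\tK_G).
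\]
Since $\sum_{S\ne\emptyset}(2k)^{-|S|}\le1$, we have $\mathrm{Ent}(S)\le\ln(2k)\,\E|S|$. It follows that $\E\,\cost_{2\lambda'}(\tK_G,S)\le\Phi_{\lambda'}(\tK_G)$. As $2\lambda'\le\lambda/2$, Theorem~\ref{thm:upper} completes the proof.\qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

Write $\Phi=\Phi_\lambda(P)$ and $t=\lceil\lambda\Phi/16\rceil$. Since $\lambda\Phi\ge1$, we have $t\le\lambda\Phi\le16t$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:switch}
Let $\lambda\ge1$. There are pairs $(z_i^0,z_i^1)_{i\le t}$ at distances $\ell_i>0$, and a nonnegative measure $\nu$ with at most $16t$ atoms, with the following properties. For $i\ne j$, we have $\dx(z_i^0,z_j^0)\ge\max\{\ell_i,\ell_j\}$. For every $\sigma\in\{0,1\}^t$, the measure
\[
P_\sigma=\nu+\sum_{i=1}^t\frac1{\lambda\ell_i}\,e_{z_i^{\sigma_i}}
\]
is a distribution with $\emd(P,P_\sigma)\le2\Phi$.
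\end{lemma}

\begin{proof}
We will find nonnegative measures $\mu_i$ of mass $1/(\lambda\ell_i)$, with $\sum_i\mu_i\le P$, such that moving every $\mu_i$ to $z_i^{\sigma_i}$ costs at most $\Phi$ in total. We then obtain $\nu$ by moving $P-\sum_i\mu_i$ to its nearest points in a set $S$ that attains $\Phi$. This costs at most $\Phi$ more, and $|S|\le\lambda\Phi\le16t$.

If $t=1$, take a pair at distance $1$ and $\mu_1=P/\lambda$. The cost is at most $1/\lambda\le\Phi$. Assume from now on that $t\ge2$, so that $t\le\lambda\Phi/8$.

\emph{Choosing the points.} Start with an arbitrary point $z_1$, and put $h_1=\infty$, $Z=\{z_1\}$ and $P'=P$. For $j=2,\dots,t$, find a point $z_j$ with $h_j=\dx(z_j,Z)>0$ such that $P'$ has mass at least $5/(\lambda h_j)$ within distance $2h_j$ of $z_j$. Remove exactly that much of this mass from $P'$, call it reservoir $j$, and add $z_j$ to $Z$.

Such a point always exists. Suppose otherwise, and partition $\calX$ into the Voronoi cells of $Z$. In a cell, let $x$ be a point farthest from the center, at distance $h$. The whole cell lies within $2h$ of $x$, so $h\,P'(\text{cell})\le5/\lambda$. Each reservoir can be moved to $Z$ at cost at most $10/\lambda$. Hence
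\[
\cost_\lambda(P,Z)\le16|Z|/\lambda\le16(t-1)/\lambda<\Phi,
\]
a contradiction.

\emph{Choosing the masses.} Let $z_i^0=z_i$, and let $z_i^1$ be a nearest other point of the final set $Z$. The separation property is immediate. If $h_i\le3\ell_i$, take $\mu_i$ from reservoir $i$. This uses mass at most $3/(\lambda h_i)$, lying within $6\ell_i$ of $z_i$. Otherwise $z_i^1=z_j$ for some $j>i$, and $h_j\le\ell_i$. In this case $i$ borrows $\mu_i$ from reservoir $j$, which lies within $3\ell_i$ of $z_i$.

If $i<i'$ both borrow from $j$, then
\[
3\ell_{i'}<h_{i'}\le\dx(z_i,z_{i'})\le\ell_i+\ell_{i'},
\]
so $\ell_i>2\ell_{i'}$. The total mass borrowed from $j$ is thus at most $2/(\lambda h_j)$, and no reservoir is overdrawn. Moving $\mu_i$ to either endpoint costs at most $7/\lambda$, and $7t/\lambda\le\Phi$.
\end{proof}

\begin{lemma}\label{lem:aff}
Let $p,q$ be distributions with $p(O)\le e^\varepsilon q(O)+\delta'$ and $q(O)\le e^\varepsilon p(O)+\delta'$ for all events $O$, where $\delta'\le1$. Then their affinity satisfies $\int\sqrt{pq}\ge(1-\delta')e^{-\varepsilon^2/8}$.
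\end{lemma}

\begin{proof}
The densities satisfy
\[
2\cosh(\varepsilon/2)\sqrt{pq}\ge p+q-(p-e^\varepsilon q)_+-(q-e^\varepsilon p)_+,
\]
as one checks according to whether $p/q$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Integrate, and use $\cosh(\varepsilon/2)\le e^{\varepsilon^2/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Divide the items into $b$ blocks of size $M$. In the central model, $b=1$ and $M=mn$. In the local model the blocks are the users, so $b=n$ and $M=m$. With $\kappa=\alpha/m\le1/100$, both models have $\lambda=\kappa M\sqrt b$.

\head{The random input.} Apply Lemma~\ref{lem:switch}, and draw $\sigma$ uniformly. Partition $[0,1]$, independently of $\sigma$, into at most $17t$ intervals. There is one for each atom of $\nu$, with length equal to its mass, labeled by its location. There is also one of length $1/(\lambda\ell_i)$ for each $i$, labeled $z_i^{\sigma_i}$. The $s$th item of each block is the label of a uniform point of $[(s-1)/M,s/M]$. All these points are independent.

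Fix one of the intervals. The fraction of the $bM$ points that fall in it has mean equal to its length. In each block, at most two points fall in it with probability other than $0$ or $1$. So the fraction has standard deviation at most $\sqrt{b/2}/(bM)=\kappa/(\sqrt2\lambda)$. Therefore $D=\emd(\tK_G,P_\sigma)$ satisfies
\begin{equation}\label{eq:D}
\E D\le\frac{17t}2\cdot\frac\kappa{\sqrt2\lambda}\le0.061\,\frac t\lambda.
\end{equation}

\head{One switch is hard to detect.} Let $\sigma,\sigma'$ differ only in bit $i$. We show that the laws of $\tH$ given $\sigma$ and given $\sigma'$ are within $0.53$ in total variation.

Fix a block, a private mechanism applied to it, and an event $O$. Passing from $\sigma$ to $\sigma'$ moves probability $p_s$ of item $s$ from one endpoint $z$ of pair $i$ to the other endpoint $z'$, where $\sum_sp_s=M/(\lambda\ell_i)$. Change the laws of the items one at a time. At step $s$, let $F(x)$ be the probability of $O$ given that item $s$ equals $x$. Let $\pi$ be the probability of $O$ before this step. Privacy and independence give
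\[
F(x)\le e^{\kappa\dx(x,x')}F(x')+\delta\qquad\text{for all }x,x'.
\]
Averaging over $x'$ gives $F(z)\le e^\kappa\pi+\delta$. So step $s$ increases $\pi$ by
\[
p_s\big(F(z')-F(z)\big)\le p_s\big((e^{\kappa\ell_i}-1)(e^\kappa\pi+\delta)+\delta\big)\le1.02\,(p_s\kappa\ell_i\pi+\delta).
\]
Iterate over $s$, and then exchange $\sigma$ and $\sigma'$. The two output laws of the block satisfy the hypothesis of Lemma~\ref{lem:aff} with
\[
\varepsilon=1.02\,\kappa M/\lambda=1.02/\sqrt b,\qquad\delta'=1.02\,e^\varepsilon M\delta\le3M\delta.
\]

In a central or sequentially interactive protocol, this holds for each block given any history. Lower bounds on conditional affinities multiply, as one sees by integrating out the messages from last to first. So the two transcript laws have affinity at least
\[
(1-3mn\delta)\,e^{-1.02^2/8}\ge0.85.
\]
Their total variation distance is then at most $\sqrt{1-0.85^2}<0.53$.

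Now consider a fully interactive protocol with $\delta=0$. The argument above shows that switching only user $u$ from $\sigma$ to $\sigma'$ changes transcript probabilities by a factor of at most $e^\varepsilon$. This gives KL divergence at most $\varepsilon^2/2$~\cite{BS}. Given the public coins, the probability of a transcript is a product of one factor per user, because the datasets are independent given $\sigma$. The log-likelihood ratio for switching all users is therefore the sum of the ratios for switching each user alone. Taking expectations under $\sigma$ bounds the total divergence by $n\varepsilon^2/2$. By Pinsker's inequality, the total variation distance is at most $0.51$.

\head{The errors add up.} Let $f_i(x)=(\ell_i/2-\dx(x,z_i^0))_+$. By the separation property, no two of these functions are positive at the same point. If $f_i(x),f_j(y)>0$ with $i\ne j$, the same property gives $f_i(x)+f_j(y)\le\dx(x,y)$. So $\sum_i\pm f_i$ is $1$-Lipschitz for every choice of signs. Define
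\[
\Lambda_i=\min\Big\{|\langle f_i,\tH-P_\sigma\rangle|,\ \frac1{2\lambda}\Big\},\qquad\Lambda=\sum_i\Lambda_i.
\]
Then $\Lambda\le\emd(\tH,P_\sigma)$ and $\Lambda\le t/(2\lambda)$.

Flipping bit $i$ changes $\langle f_i,P_\sigma\rangle$ by exactly $1/(2\lambda)$. For any fixed $\tH$, the values of $\Lambda_i$ before and after the flip therefore sum to at least $1/(2\lambda)$. The total variation bound gives
\begin{equation}\label{eq:L}
\E\Lambda\ge t\cdot\frac{1-0.53}2\cdot\frac1{2\lambda}\ge0.117\,\frac t\lambda.
\end{equation}
Finally,
\[
\emd(\tH,\tK_G)\cdot\mathbf 1\big[D\le t/(2\lambda)\big]\ge\Lambda-D.
\]
Indeed, this is the triangle inequality when the indicator is $1$, and otherwise the right side is negative. By~\eqref{eq:D} and~\eqref{eq:L}, the left side has expectation at least $t/(20\lambda)\ge\Phi/320$. So for some $\sigma$, some input with $D\le t/(2\lambda)$ has error at least $\Phi/320$. That input satisfies $\emd(\tK_G,P)\le2\Phi+t/(2\lambda)\le3\Phi$.\qed

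\section{Omitted Proofs from Section~\ref{sec:apps}}\label{app:apps}

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound, apply Theorem~\ref{thm:lower} at a maximizer of $\Phi_\lambda$ over $\calP$.

For the upper bound, note that $\cost_\lambda(P,S)$ is affine in $P$ and that $\calP$ is compact and convex. By the minimax theorem, there is a random set $S$ with $\E_S\,\cost_\lambda(P,S)\le\Phi^*$ for all $P\in\calP$. The cost is $1$-Lipschitz in $P$ with respect to $\emd$. So its expectation is at most $4\Phi^*$ on every admissible input, and Theorem~\ref{thm:upper} applies.

Now let $\calP=\Delta^\calX$. An optimal cover shows that $\Phi^*\le\Psi_\lambda$. For the converse, take a maximal set of points with pairwise distances greater than $\Psi_\lambda/2$, and let $N$ be its size. It covers $\calX$ at radius $\Psi_\lambda/2$, so $N/\lambda\ge\Psi_\lambda/2$. Let $P$ be uniform on this set. If $|S|\ge N/2$, then $\cost_\lambda(P,S)\ge\Psi_\lambda/4$. Otherwise, since each site is within $\Psi_\lambda/4$ of at most one of the $N$ points, $\cost_\lambda(P,S)\ge\Psi_\lambda/8$.

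The first $N$ points of a farthest-point traversal cover $\calX$ at radius at most $2r_N$~\cite{Gon}. Trying every $N\le k$ yields, in polynomial time, a set $S$ with $\cost_\lambda(P,S)\le2\Psi_\lambda$ for all $P$.\qed

\subsection{Proof of Corollary~\ref{coro:examples}}

By Theorem~\ref{thm:main}, it suffices to estimate $\Psi_\lambda$. In (a), $r_N$ equals $1$ for $N<s$, equals $r$ for $s\le N<k$, and equals $0$ for $N\ge k$. This gives the formula.

In (b), let $u=\lambda^{-1/(d+1)}$. If $u\le1/2$, a volume comparison shows that a maximal $2u$-separated subset of $\calX$ has at most $(1+\frac1{2u})^d\le u^{-d}=\lambda u$ points. Hence $\Psi_\lambda\le3u$. If $u>1/2$, taking $N=1$ gives the same bound.

Conversely, $N$ balls of radius $r_N+u/4$ cover $B$, so $r_N\ge\frac12N^{-1/d}-u/4$. Thus either $N/\lambda\ge u$ or $r_N\ge u/4$, and $\Psi_\lambda\ge u/4$.\qed

\end{document}
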